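\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\begin{document}
\title{The Communication Cost of Task Allocation for Self-Interested Agents with Limited Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many bits a network must exchange to allocate $m$ tasks optimally when each agent can take at most $k$ of them and may lie about its rewards. Nearly linear communication suffices if there are no capacities, or if the agents are obedient. We prove that capacities and self-interest together cost $\tT(m\min\{k,\sqrt m\})$ bits per link. The lower bound holds for randomized protocols and for every mechanism that is optimal, truthful, individually rational and free of deficit. The upper bound is attained by a deterministic max-consensus protocol that computes all Vickrey--Clarke--Groves payments exactly. It uses $\tO(m^{3/2})$ bits whatever the capacities, against $\tO(m^2)$ for solving the problem once per agent. The same tools settle the cost of partially unknown rewards. If the agents that are still learning have total capacity $\ell$, then keeping the allocation optimal forever costs $\tT(\ell m)$ bits per link, beyond announcing their estimates.
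\end{abstract}

\section{Introduction}
When a group of agents divides a set of tasks, the reward of an agent for a task is usually known to that agent alone. Two difficulties follow. The table of rewards may be too large to send over the network, and an agent may profit from misstating its own row. Both are mild if agents can take any number of tasks. Each task then goes to the agent that values it most, and charging the second largest reward removes the incentive to lie. Two numbers per task settle both matters. Real agents, however, have limited capacities, and these couple the tasks. We ask how much communication is then needed.

\paragraph{Literature review}
Our starting point is the work of Mandal, Khajenejad and Mart\'inez~\cite{MKM}. They model unconstrained task allocation as a game with asymptotically known rewards. Their dynamics runs an agreement routine on the two largest rewards of each task, and so sends $O(m)$ numbers per round. Their agents optimize designed utilities but enter their estimates honestly, and limits on the number of tasks per agent are left as future work. Distributed methods that handle such limits, such as consensus-based auctions~\cite{CBH} and the distributed Hungarian method~\cite{CNRE}, also assume obedient agents. For obedient parties, Blikstad et al.~\cite{BBEMN} showed by a cutting-plane method that an optimal capacitated assignment can be found with a nearly linear number of bits.

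The classical remedy for lying is the Vickrey--Clarke--Groves (VCG) mechanism~\cite{Vic,Cla,Gro}. Its payments depend on one additional optimization problem per agent. With unit capacities, a single dual solution gives all of them~\cite{Leo}. With larger capacities, the usual methods run one more computation or auction for each agent~\cite{PS,Aus}.

Fadel and Segal~\cite{FS} asked how much communication incentives add. The overhead can be linear in the number of agents~\cite{BBNS}, and it can be exponential~\cite{DR,RSTWZ}, but these separations use choice functions or valuation domains built for the purpose. The closest work on standard markets is by Lahaie and Parkes~\cite{LP}. They study the verification of a given VCG outcome, and find no overhead for unit-demand assignment and a positive overhead when goods come in many identical units. Lower bounds are also known for the stronger requirement of dominant strategies, with richer valuations~\cite{DRV}. For capacitated assignment with about $m$ agents, we know of no earlier bound that improves polynomially on $\Omega(m)$ from below or on $\tO(m^2)$ from above.

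\paragraph{Contributions}
We close this gap; see Table~\ref{tab}. First, we prove that every optimal, truthful, individually rational mechanism without deficit needs $\Omega(m\min\{k,\sqrt m\})$ bits. Hence no choice of payments or dynamics extends the nearly linear cost of the unconstrained problem to agents with large but limited capacities who can lie. Second, we give a protocol that matches this bound. Its main step finds a sparse set of rewards that solves all small capacity reductions at once, and it spends one short consensus per reward found. The existence of such a set is a form of the multipath preservers of Suurballe and Tarjan~\cite{ST} and Bil\`o et al.~\cite{Bilo}. What is new is that it can be found without transmitting anything else. Third, we obtain matching bounds for tracking the optimum while some rewards are still being learned.

\begin{table}
\centering
\caption{Worst-case bits per link, for $m$ tasks and $n\le m$ agents}
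\label{tab}
\begin{tabular}{|l|c|c|}\hline
 & No capacities & Capacities \\ \hline\hline
Allocation only & $\tT(m)$ & $\tT(m)$, after~\cite{BBEMN}\\ \hline
Truthful mechanism & $\tT(m)$ & $\tT(m\min\{k,\sqrt m\})$\\ \hline
Tracking estimates & $\tT(m)$ & $\tT(\ell m)$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
This section fixes notation and states the known results that we use.

\subsection{Notations}
We write $[a]:=\{1,\dots,a\}$, and $e_v$ for the unit vector with index $v$. For a function $f$ and a finite set $\V$, we let $f(\V):=\sum_{q\in\V}f(q)$. A tilde over $O$, $\Omega$ or $\Theta$ hides factors polylogarithmic in the number of tasks and in the largest reward.

\subsection{Graph theory}
Consider a digraph with a root $s$, whose arcs have costs and positive integer or infinite capacities. A \emph{demand} is a nonnegative integer vector $\delta$ on the nodes other than $s$, and $|\delta|$ is the sum of its entries. A \emph{flow for $\delta$} is a nonnegative integer vector on the arcs that respects the capacities and has net inflow $\delta_v$ at each $v\ne s$. Given \emph{potentials} $\varphi$ on the nodes, the \emph{reduced cost} of an arc $(v,v')$ is its cost plus $\varphi_v-\varphi_{v'}$. The potentials are \emph{valid} for a flow if every arc of its residual network has nonnegative reduced cost.

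\emph{Dijkstra's algorithm} starts with $s$ settled and $d_s=0$. Each \emph{step} considers the residual arcs from a settled node $v$ to an unsettled node $v'$. The \emph{key} of such an arc is $d_v$ plus its reduced cost. The step \emph{selects} the arc of least key, breaking ties by a fixed order. It then settles $v'$ and sets $d_{v'}$ to that key.

\begin{fact}[Successive shortest paths~\cite{AMO}]\label{f:ssp}
Let $\varphi$ be valid for a flow $\xi$ for $\delta$, and run Dijkstra's algorithm until a node $y$ is settled. For each settled $v\ne s$, augmenting $\xi$ by one unit along the selected path to $v$ gives a minimum-cost flow for $\delta+e_v$. For $v=y$, valid potentials for the new flow are obtained by adding $d_{v'}$ at each settled node $v'$ and $d_y$ at all other nodes.
\end{fact}

\subsection{Convexity and communication}
\begin{fact}[Centroid cuts~\cite{Gru}]\label{f:gru}
A half-space that does not contain the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
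\end{fact}

\begin{fact}[Disjointness~\cite{KS,Raz}]\label{f:disj}
Two parties that hold $\alpha,\beta\in\{0,1\}^N$ need $\Omega(N)$ bits to decide, with error probability at most $1/3$, whether $\alpha$ and $\beta$ have a common $1$. This holds even with shared randomness.
\end{fact}

\section{Problem Formulation}
There are agents $\A$ and tasks $\Q$, with $|\A|=n\le m=|\Q|$. Agent $i$ has a publicly known capacity $k_i\in[k]$, where $k\le m$. It also has private rewards $f_i:\Q\to\{0,\dots,W\}$. Real and unknown rewards are treated in Section~\ref{sec:unknown}. We put $k_q:=1$ for $q\in\Q$, and $\lambda:=\log_2(2mW)$.

An \emph{allocation} is a set $\Pa\subseteq\A\times\Q$ in which every $v\in\A\cup\Q$ lies in at most $k_v$ pairs. The \emph{bundle} of agent $i$ is $\V_i:=\{q\,|\,(i,q)\in\Pa\}$. The group wants to attain
\begin{equation}\label{eq:primal}
J^*(f):=\max_{\Pa}J(\Pa),\qquad J(\Pa):=\sum_{i\in\A}f_i(\V_i).
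\end{equation}
If $\sum_{i}k_i\ge m$, an optimal allocation can be completed to a partition of $\Q$, so the problem of~\cite{MKM} is the case $k_i=m$. We write $J^*_{-i}(f)$ for the optimum without agent $i$. The dual of~\eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\min_{u\ge0}\ D(u):=\!\!\sum_{v\in\A\cup\Q}\!\!k_vu_v\quad\text{s.t. }u_i+u_q\ge f_i(q)\ \ \forall i,q.
\end{equation}
By total unimodularity the two optima agree. This remains true when both problems are restricted to a subset of the pairs.

\begin{define}[Admissible mechanism]\label{d:mech}
A \emph{mechanism} maps each profile $f$ to an allocation with bundles $\V_i(f)$ and to payments $p_i(f)\in\mathbb R$. The \emph{utility} of an agent is the reward of its bundle minus its payment. The mechanism is \emph{admissible} if, for all $f$, $i$ and $f_i'$, it is
\begin{enumerate}
\item \emph{optimal}: the allocation attains $J^*(f)$;
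\item \emph{truthful}: with $f':=(f_i',f_{-i})$,
\[f_i(\V_i(f))-p_i(f)\ge f_i(\V_i(f'))-p_i(f');\]
\item \emph{individually rational}: $f_i(\V_i(f))\ge p_i(f)$;
\item \emph{free of deficit}: $\sum_{j}p_j(f)\ge0$.
\end{enumerate}
\end{define}

Any optimal allocation rule becomes admissible with the VCG payments~\cite{Vic,Cla,Gro}
\begin{equation}\label{eq:vcg}
c_i(f):=J^*_{-i}(f)-\sum_{j\ne i}f_j(\V_j(f)).
\end{equation}
There are other admissible mechanisms, for instance those that return part of the revenue~\cite{Cav}.

The agents exchange messages over a known strongly connected digraph. At the end, each outputs its own bundle and payment. The \emph{cost} of a protocol is the largest total number of bits carried by an arc, in the worst case over inputs. Local computation is not counted. Our lower bounds allow arbitrary messages. Our protocols use only the following form of max-consensus.

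\begin{define}[Call]
In a \emph{call}, each agent may propose one message of $O(\lambda)$ bits, which includes its label. All agents then learn the best proposal in a commonly known order, or learn that there was none.
\end{define}

A call costs $O(\lambda)$ bits per arc: the best proposal is passed up a spanning in-tree and then down an out-tree with the same root. Without capacities, $2m$ calls give the allocation and the payments~\eqref{eq:vcg}. A cost of $\Omega(m)$ is unavoidable even for the allocation. Indeed, let each of $\lfloor m/2\rfloor$ tasks be valued at $1$ by its own agent on one side of a link, and at $0$ or $2$ by its own agent on the other side.

\begin{problem}\label{prob}
In the worst case over networks and capacities, find
\begin{enumerate}
\item the least cost of an admissible mechanism;
\item the least cost of keeping the allocation optimal while some agents revise their rewards.
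\end{enumerate}
\end{problem}

\section{On Truthful Payments and Optimal Allocations}\label{sec:lower}
We begin with the lower bound for the first problem. An example shows why prices for single tasks no longer determine the payments.

\begin{example}[Same prices, different payments]
Take two tasks, capacities $(2,1,1)$ and $f_1=(2,2)$. In one profile, $f_2=(1,1)$ and $f_3=(0,0)$. In another, $f_2=(1,0)$ and $f_3=(0,1)$. The profiles have the same optimal allocation, the same two largest rewards for each task, and the same optimal solutions of~\eqref{eq:dual}. Yet $c_1=1$ in the first and $c_1=2$ in the second.
\end{example}

The next lemma ties every admissible mechanism to~\eqref{eq:vcg}. It is a discrete form of the usual envelope argument~\cite{Hol}.

\begin{lemma}[Admissible payments are close to VCG]\label{l:env}
Consider an admissible mechanism and a profile $f$ with $f_i=Lg_i$, where $L$ is a positive integer and $g_i$ is integer valued. Let $\mu_i:=\max_{|\V|\le k_i}g_i(\V)$. Then
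\[
c_i(f)+p_i(0,f_{-i})-\mu_i\ \le\ p_i(f)\ \le\ c_i(f)+\mu_i.
\]
\end{lemma}
\begin{proof}
For $\theta\in\{0,\dots,L\}$, consider the profile $(\theta g_i,f_{-i})$. Let $U(\theta)$ be the utility of $i$ there, $\Phi(\theta)$ the optimal value, and $x(\theta)\in[0,\mu_i]$ the $g_i$-value of the bundle of $i$. Truthfulness between $\theta$ and $\theta+1$, in both directions, gives
\[
x(\theta)\le U(\theta+1)-U(\theta)\le x(\theta+1).
\]
Optimality gives the same inequalities for $\Phi$. So the increments of $U$ and $\Phi$ differ by at most $x(\theta+1)-x(\theta)$. Summing over $\theta$,
\[
\big|U(L)-U(0)-\Phi(L)+\Phi(0)\big|\le\mu_i.
\]
Here $U(L)=f_i(\V_i(f))-p_i(f)$ and $U(0)=-p_i(0,f_{-i})$. Also $\Phi(L)-\Phi(0)=f_i(\V_i(f))-c_i(f)$. Hence
\[
|c_i(f)+p_i(0,f_{-i})-p_i(f)|\le\mu_i.
\]
Finally, $p_i(0,f_{-i})\le0$ by individual rationality.
\end{proof}

The rebate $-p_i(0,f_{-i})$ could in principle hide the information in $c_i$. As observed in~\cite{Cav}, it is limited by the revenue collected when $i$ reports zero. We build an instance in which that revenue vanishes exactly when $c_i$ is large.

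\begin{theorem}[Lower bound for admissible mechanisms]\label{t:lower}
Let $k\ge2$, $m\ge8$, $W\ge10m$ and $\kappa:=\min\{k,\lfloor\sqrt{m/2}\rfloor\}$. There are $n\le m$ agents with capacities in $\{1,\kappa\}$, and a set $S$ of $\kappa$ of them, with the following property. Suppose a randomized protocol outputs, on each input, the outcome of an admissible mechanism with probability at least $2/3$. Then, on any network, it sends $\Omega(\kappa m)$ bits between $S$ and $\A\setminus S$ in the worst case.
\end{theorem}
\begin{proof}
The tasks are $t_{ij}$ for $i,j\in[\kappa]$, together with a set $\R$ of $m-\kappa^2\ge m/2$ others. Given $\alpha,\beta\in\{0,1\}^{[\kappa]\times\R}$, define a profile $g$ as follows. All rewards not listed are zero.
\begin{itemize}
\item For $i\in[\kappa]$, the \emph{owner} $o_i$ has capacity $\kappa$ and reward $2$ for each of $t_{i1},\dots,t_{i\kappa}$.
\item For $j\in[\kappa]$, the \emph{seeker} $a_j$ has capacity $1$. It has reward $1$ for each $t_{ij}$ with $i\ne j$, and for each $r\in\R$ with $\alpha_{jr}=1$.
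\item For $r\in\R$, the \emph{holder} $h_r$ has capacity $1$. It has reward $1$ for $r$, and for each $t_{ii}$ with $\beta_{ir}=1$.
\end{itemize}
Let $S$ be the set of seekers. Since $\kappa\ge2$, there are $2\kappa+m-\kappa^2\le m$ agents. The number $\mu_j$ of Lemma~\ref{l:env} is $2\kappa$ for an owner and $1$ for any other agent. So $\mu:=\sum_j\mu_j=m+\kappa^2+\kappa\le2m$. We run the mechanism on $f:=Lg$ with $L:=5m$.

Giving the $t_{ij}$ to their owners and each $r$ to $h_r$ assigns every task at its largest reward. Every optimal allocation must do the same, and so gives each owner its $\kappa$ tasks. The agents other than $o_i$ therefore receive
\begin{equation}\label{eq:others}
L\big(2\kappa(\kappa-1)+|\R|\big)=L(\mu-\mu_{o_i}-\kappa)
\end{equation}
in total.

Say that \emph{row $i$ meets} if $\alpha_{ir}=\beta_{ir}=1$ for some $r$. We have $J^*_{-o_i}(g)\le\mu-\mu_{o_i}$, with equality exactly when all agents $j\ne o_i$ can receive $\mu_j$ simultaneously. We claim that this happens if and only if row $i$ meets.

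Suppose that they all receive $\mu_j$. The other owners keep their tasks, so the seekers and holders use only $\R$ and $t_{i1},\dots,t_{i\kappa}$. Seeker $a_i$ values none of the latter, so it takes some $r$ with $\alpha_{ir}=1$. Then $h_r$ can only take $t_{ii}$, which forces $\beta_{ir}=1$. Conversely, suppose row $i$ meets at $r$. Give $r$ to $a_i$, give $t_{ii}$ to $h_r$, and give $t_{ij}$ to $a_j$ for $j\ne i$. Let the other owners and holders keep their tasks. This proves the claim. We now bound the payment of $o_i$.

\emph{Case (i): row $i$ does not meet.} By integrality, $J^*_{-o_i}(g)\le\mu-\mu_{o_i}-1$. So~\eqref{eq:others} gives $c_{o_i}(f)\le L(\kappa-1)$. By Lemma~\ref{l:env},
\[
p_{o_i}(f)\le L(\kappa-1)+\mu\le L\kappa-3m.
\]

\emph{Case (ii): row $i$ meets.} Now $c_{o_i}(f)=L\kappa$. Let $f'$ be $f$ with the rewards of $o_i$ set to zero. At $f'$, an optimal allocation gives every agent its largest possible reward, so all VCG payments are zero. Lemma~\ref{l:env}, applied at $f'$, gives $p_j(f')\le\mu_j$ for each $j\ne o_i$. Since there is no deficit at $f'$, we get $p_{o_i}(f')\ge-(\mu-\mu_{o_i})$. Lemma~\ref{l:env}, applied at $f$, then gives
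\[
p_{o_i}(f)\ge L\kappa-\mu\ge L\kappa-2m.
\]

The rewards in $S$ depend only on $\alpha$, and those outside $S$ only on $\beta$. Two parties holding $\alpha$ and $\beta$ can thus simulate the protocol, exchanging only the bits that cross the cut. The second party sees the owners' payments and learns whether some row meets. Fact~\ref{f:disj} with $N=\kappa|\R|$ completes the proof.
\end{proof}

\begin{remark}[On the number of rounds]\label{r:stars}
Arrange $S$ and $\A\setminus S$ as two stars and join their centers. The diameter is at most $3$, and one link carries all $\Omega(\kappa m)$ bits. An algorithm with $\tO(m)$ bits per message therefore needs $\widetilde\Omega(\min\{k,\sqrt m\})$ rounds on this network. Without capacities, a constant number of rounds suffices. The two cases of the proof differ by $m$, so for $W=10m$ the bound holds even if payments may be in error by $W/30$.
\end{remark}

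\section{Sparse Re-Optimization}\label{sec:sparse}
To match the lower bound, we must compute many of the values $J^*_{-i}$ at once. Here we show that small reductions of capacity involve only a few rewards.

Fix an optimal allocation $\Pa$, an optimal solution $u$ of~\eqref{eq:dual}, and an integer $\ell\in[2m]$. Let $(X,Y)$ be either $(\A,\Q)$ or $(\Q,\A)$; both choices will be used. Write $f_{xy}$ for the reward of the pair formed by $x\in X$ and $y\in Y$. Let $\sigma_v$ be the capacity of $v$ that $\Pa$ leaves unused. Define a network on $\{s\}\cup X\cup Y$ by the following table, omitting arcs of zero capacity.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Arc & Cost & Capacity\\ \hline\hline
$x\to y$, pair not in $\Pa$ & $-f_{xy}$ & $1$\\
$y\to x$, pair in $\Pa$ & $f_{xy}$ & $1$\\
$s\to x$ & $0$ & $\sigma_x$\\
$y\to s$ & $0$ & $\sigma_y$\\
$x\to s$ and $s\to y$ & $0$ & $\infty$\\ \hline
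\end{tabular}
\end{center}

We call the arcs in the first row \emph{private}. Each of them enters a node of $Y$.

Let $\delta$ be a demand supported on $X$, with $\delta_x\le k_x$. A flow $\xi$ for $\delta$ turns $\Pa$ into a set $\Pa'$: add the pairs used in the first row and delete those used in the second. By conservation, the numbers of pairs of $\Pa'$ at $x$ and at $y$ are
\begin{align*}
k_x-\sigma_x+\xi_{sx}-\xi_{xs}-\delta_x&\le k_x-\delta_x,\\
k_y-\sigma_y+\xi_{ys}-\xi_{sy}&\le k_y.
\end{align*}
So $\Pa'$ is an allocation for the capacities lowered by $\delta$. Solving the same equations for the arcs at $s$ shows that every such allocation arises from a flow. The cost of the flow is $J(\Pa)-J(\Pa')$. Hence minimum-cost flows give optimal allocations for the lowered capacities.

By complementary slackness, the potentials
\begin{equation}\label{eq:pot}
\varphi_s=0,\qquad\varphi_x=u_x,\qquad\varphi_y=-u_y
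\end{equation}
are valid for the zero flow. To remove ties, number the arcs $1,2,\dots$ and add $(\ell+1)^{-a}$ to the cost of arc number $a$. The potentials stay valid, and every directed cycle now has positive cost.

Let $\delta$ be any feasible demand on $X\cup Y$ with $|\delta|\le\ell$. An optimal flow for $\delta$ is now acyclic, so its entries are at most $\ell$. On such flows the added cost is less than $1$, and it is different for different flows. Thus there is a \emph{unique} optimal flow $\xi^\delta$. It is optimal for the original integer costs too, since these also admit an acyclic optimum.

For $y\in Y$, the demand $\ell e_y$ is feasible because of the arc $s\to y$. Let $\zeta^y:=\xi^{\ell e_y}$ and
\[
F:=\bigcup_{y\in Y}\{\text{private arcs that enter $y$ and are used by }\zeta^y\}.
\]
The next lemma is a version, for several sinks, of the preserver theorem of~\cite{Bilo}. We give a short exchange proof.

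\begin{lemma}[Few private arcs are ever used]\label{l:sparse}
We have $|F|\le\ell|Y|$. For every feasible demand $\delta$ on $X\cup Y$ with $|\delta|\le\ell$, each private arc used by $\xi^\delta$ lies in $F$.
\end{lemma}
\begin{proof}
The flow $\zeta^y$ is a sum of $\ell$ simple paths that end at $y$. It therefore uses at most $\ell$ arcs entering $y$, which bounds $|F|$.

Fix $y$, and write $\xi=\xi^\delta$ and $\zeta=\zeta^y$. Form a multigraph $G$ by keeping each arc on which $\xi>\zeta$ and reversing each arc on which $\xi<\zeta$. Suppose $G$ has a directed cycle. Moving one unit along it from $\xi$ to $\zeta$ gives two new flows, for the same two demands and with the same total cost. This contradicts uniqueness, so $G$ is acyclic.

Regard $|\xi-\zeta|$ as a flow on $G$. Its net inflow is $\ell-|\delta|\ge0$ at $s$, and $\delta_v\ge0$ at each $v\ne s,y$. So every node other than $y$ that has an outgoing arc in $G$ also has an incoming arc. If $y$ had an incoming arc too, we could walk backwards in $G$ forever and would find a cycle. Hence $\xi\le\zeta$ on every arc entering $y$.
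\end{proof}

\section{Distributed Task Allocation}\label{sec:dist}
We now build the protocol. Its first ingredient is the cutting-plane method of~\cite{BBEMN}. We include a proof because we need an exact dual solution as well as the allocation.

\begin{lemma}[Agreement on an optimal allocation]\label{l:cut}
With $O(m\lambda^2)$ calls, all agents learn an optimal allocation, the rewards of its pairs, and an optimal solution of~\eqref{eq:dual}.
\end{lemma}
\begin{proof}
The agents keep a set $H$ of pairs whose rewards have been announced, and a point $\bar u$ feasible for~\eqref{eq:dual}. Initially $H=\varnothing$ and all entries of $\bar u$ equal $W$. Let $\nu(H)$ be the optimum of~\eqref{eq:primal} restricted to $H$, and let $B:=\sum_vk_v\le2m^2$.

While the gap $\gamma:=D(\bar u)-\nu(H)$ is at least $1$, they run a phase. Fix $\gamma$ and $\nu_0:=\nu(H)$ at its start. Let $C$ be the set of $u\in[0,W+1]^{n+m}$ that satisfy $D(u)\le\nu_0+\gamma/2$ and the constraints of the current $H$. In each call, any agent that has a constraint violated by the centroid of $C$ proposes one, and the winning pair joins $H$. The phase ends in one of two ways. If nobody proposes, the centroid becomes the new $\bar u$. If $\nu(H)$ exceeds $\nu_0+\gamma/4$, then $\bar u$ is kept. Either way the gap falls to at most $3\gamma/4$, so there are $O(\lambda)$ phases.

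As long as $\nu(H)\le\nu_0+\gamma/4$, the set $C$ contains the cube $u^H+[0,1/(4B)]^{n+m}$. Here $u^H$ is an optimal dual solution for $H$ with entries at most $W$. By Fact~\ref{f:gru}, each new pair multiplies the volume of $C$ by at most $1-1/e$. So a phase has $O(m\lambda)$ calls.

At the end, $\nu(H)\le J^*\le D(\bar u)<\nu(H)+1$. By integrality, $H$ contains an optimal allocation. For $\theta\in[0,1)$, put $u_i:=\lfloor\bar u_i+\theta\rfloor$ and $u_q:=\lceil\bar u_q-\theta\rceil$. This integer vector is nonnegative and satisfies $u_i+u_q>f_i(q)-1$, so it is feasible. Its mean over $\theta$ is $\bar u$. Hence some $\theta$ gives $D(u)<J^*+1$, and that $u$ is optimal. These last choices use only common data and a fixed tie-breaking rule.
\end{proof}

Computing all the flows $\zeta^y$ takes $\ell|Y|$ runs of Dijkstra's algorithm. One call per step would be too expensive by a factor of about $m$. Instead, the agents simulate the whole computation in silence and speak only to correct its \emph{earliest} error. Lemma~\ref{l:sparse} then bounds the number of corrections.

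\begin{lemma}[Agreement on all small re-optimizations]\label{l:spec}
Suppose all agents know $\Pa$, the rewards of its pairs, and $u$. With at most $\ell|Y|+1$ further calls, they learn a set of pairs, and their rewards, with the following property. For every way of lowering the capacities on $X$ by a total of at most $\ell$, the set contains an optimal allocation.
\end{lemma}
\begin{proof}
Consider the following computation, with the perturbed costs. For each $y\in Y$ in turn, start from the zero flow and the potentials~\eqref{eq:pot}, and apply Fact~\ref{f:ssp} $\ell$ times with target $y$. Every step has an arc to select, because $s\to y$ is always available. We call this computation on the whole network the \emph{true run}. It produces every $\zeta^y$.

Every private arc that the true run selects lies in $F$. Indeed, suppose $x\to y'$ is selected when the current flow is $\xi^{te_y}$, where $t<\ell$. By Fact~\ref{f:ssp}, augmenting along the selected path to $y'$ gives $\xi^{te_y+e_{y'}}$. This flow uses the arc, so Lemma~\ref{l:sparse} applies.

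The agents keep a set $H$ of announced private arcs, initially empty. They all perform the same computation with the private arcs outside $H$ deleted. This \emph{common run} needs no communication. An arc outside $H$ \emph{objects} at a step of the common run if its tail is settled, its head is not, and it would be preferred to the selected arc. The agent of that arc can test this locally.

Each agent with an objecting arc proposes its earliest objection, choosing the preferred arc if several object at that step. The message lists the step, the pair and the reward, so it has $O(\lambda)$ bits. Proposals are ordered first by step, and then by Dijkstra's preference at that step. The winning arc joins $H$, and the common run is repeated.

By induction on the steps, the two runs have the same flows, potentials and settled nodes until the earliest objection. At that step the true run selects the winning arc. So each call with a proposal adds to $H$ a new element of $F$. After at most $|F|$ such calls, there is a call with no proposal. The two runs then coincide, and so $H\supseteq F$. By Lemma~\ref{l:sparse}, the pairs of $\Pa$ and $H$ have the required property.
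\end{proof}

An agent may have a large capacity and a small bundle. The next lemma shows that only the bundle matters.

\begin{lemma}[Removing an agent changes the loads little]\label{l:load}
Let $\Pa$ be optimal, with bundles $\V_j$, and let $i\in\A$. Some optimal allocation without $i$ gives each agent $j$ at most $|\V_j|+|\V_i|$ tasks.
\end{lemma}
\begin{proof}
View allocations as integer circulations on the arcs $s\to j$, $j\to q$ and $q\to s$, with capacities $k_j$, $1$ and $1$. Let $\Pa'$ be optimal without $i$. Decompose $\Pa'-\Pa$ into simple unit cycles that agree with it in sign on every arc. Adding any subfamily of them to $\Pa$ gives an allocation.

Since $\Pa'$ has no flow at $i$, a cycle through $i$ must traverse $s\to i$ backwards. So exactly $|\V_i|$ cycles pass through $i$. Adding only the other cycles to $\Pa$ cannot increase $J$, because $\Pa$ is optimal. Adding only the cycles through $i$ therefore gives an allocation without $i$ of value at least $J(\Pa')$. Each of these cycles raises any load by at most one.
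\end{proof}

Set $K:=\min\{k,\lceil\lambda\sqrt m\rceil\}$. The \emph{sparse VCG protocol} has four stages.
\begin{enumerate}
\item Compute $\Pa$ and $u$ by Lemma~\ref{l:cut}. Call agent $i$ \emph{light} if $|\V_i|\le K$, and \emph{heavy} otherwise.
\item Apply Lemma~\ref{l:spec} with $X=\A$, $\ell=2K$, and the capacities $k_j':=\min\{k_j,|\V_j|+K\}$. For each light $i$, obtain $J^*_{-i}$ by lowering $k_i'$ to zero.
\item For each heavy $i$, compute $J^*_{-i}$ by Lemma~\ref{l:cut}.
\item Output $\Pa$ and the payments~\eqref{eq:vcg}.
\end{enumerate}

\begin{theorem}[Cost of self-interest]\label{t:main}
The sparse VCG protocol is deterministic and computes an admissible mechanism with
\[
O\big(m\lambda^2+m\min\{k,\lambda\sqrt m\}\big)
\]
calls. Consequently, for $k\ge2$ and $W\ge10m$, the least worst-case cost of an admissible mechanism is $\tT(m\min\{k,\sqrt m\})$.
\end{theorem}
\begin{proof}
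If $k_j'<k_j$, then $j$ has unused capacity, so $u_j=0$. Hence $\Pa$ and $u$ remain optimal for the capacities $k'$, and Lemma~\ref{l:spec} applies. For a light agent $i$, Lemma~\ref{l:load} shows that passing to $k'$ does not change $J^*_{-i}$. Also $k_i'\le2K=\ell$. So Stage 2 is correct, and the output is a VCG outcome.

Stage 1 takes $O(m\lambda^2)$ calls, and Stage 2 takes at most $2Km+1$. If $K=k$, no agent is heavy. Otherwise, since the bundles are disjoint, at most $m/K\le\sqrt m/\lambda$ agents are heavy. Stage 3 then takes $O(\lambda m^{3/2})$ calls. The lower bound is Theorem~\ref{t:lower} on the network of Remark~\ref{r:stars}.
\end{proof}

In an interactive protocol, an agent can also act in a way that matches no reward vector. We handle this by the standard pruning argument~\cite{FS}. Suppose that the network executes calls faithfully, while each agent chooses its own proposals freely.

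Say that $f_i'$ is \emph{consistent} with the results so far if two conditions hold. In each call won by $i$, an honest agent with rewards $f_i'$ would have proposed the winning message. In each other call, its proposal would not have changed the result. We add one rule: if some agent has no consistent vector, the protocol stops and all bundles and payments are empty. This test needs no communication.

\begin{corollary}[Obedience is a Nash equilibrium]\label{c:ne}
For every profile $f$, if the other agents follow the protocol, then no strategy gives agent $i$ a higher utility than following it.
\end{corollary}
\begin{proof}
The true rewards of an honest agent are always consistent. So a deviation by $i$ either stops the protocol, or reproduces the results of the honest run on some profile $(f_i',f_{-i})$. The first gives utility zero and does not help, by individual rationality. The second does not help, by truthfulness.
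\end{proof}

\begin{remark}[On what makes an instance expensive]
Let $h$ be the largest integer such that $h$ agents receive at least $h$ tasks each in $\Pa$. Choosing $K=h+1$ leaves at most $h$ heavy agents, so the cost is $\tO((h+1)m)$. The instance of Theorem~\ref{t:lower} has $h=\kappa$. Truthfulness is thus expensive only when many agents each win many tasks.
\end{remark}

\begin{remark}[On the four requirements]
The cost falls to $\tO(m)$ if any requirement of Definition~\ref{d:mech} is dropped. This is clear for the first two. If a deficit is allowed, pay each agent the total reward of the others, which is known after Stage 1. If individual rationality is dropped, do the same and charge each agent a flat fee $mW$. The cost also falls if the requirements need hold only in expectation: pick one agent $i$ uniformly at random and charge it $nc_i$.
\end{remark}

\section{Partially Unknown Rewards}\label{sec:unknown}
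We turn to the second part of Problem~\ref{prob}, for obedient agents. Let $\U\subseteq\A$ be a known set of \emph{learners}, with $\sum_{i\in\U}k_i\le\ell\le m$. The other agents know their rewards. The learners hold estimates in $\{0,\dots,W\}$, initially zero. They revise these one entry at a time, and each revision is announced to all. A \emph{tracking protocol} outputs, after each revision, an allocation that is optimal for the current values. We do not count the announcements in its cost. Without capacities, one initial call per task is enough.

\begin{theorem}[Cost of tracking]\label{t:track}
There is a deterministic tracking protocol that makes $O(m\lambda^2+\ell n)$ calls before the first revision and none afterwards. Conversely, on some network, every tracking protocol that is correct throughout with probability at least $2/3$ has cost $\Omega(\ell m)$. The lower bound holds with one learner, rewards in $\{0,1\}$, and at most $5\ell$ revisions.
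\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:cut} to the agents outside $\U$. Then apply Lemma~\ref{l:spec} with $X=\Q$ and $Y=\A\setminus\U$. In any allocation the learners take at most $\ell$ tasks. The best use of the remaining tasks is an optimum for $\A\setminus\U$ with the capacities of the taken tasks lowered to zero. The announced pairs contain such an optimum. So, whatever the estimates, the announced pairs and the learners' pairs contain an optimal allocation. All agents can select the same one locally.

For the lower bound, let $\kappa:=\min\{\ell,\lfloor m/4\rfloor\}$. Take tasks $t_j,t_j'$ for $j\in[\kappa]$, and a set $\R$ of $m-2\kappa$ others. Let $\alpha,\beta\in\{0,1\}^{[\kappa]\times\R}$. Seeker $a_j$ has reward $1$ for $t_j$ and for each $r$ with $\alpha_{jr}=1$. Holder $h_r$ has reward $1$ for $r$ and for each $t_j'$ with $\beta_{jr}=1$. These agents have capacity $1$, and their other rewards are zero.

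The single learner has capacity $\kappa$. At stage $i\in[\kappa]$, its estimate is $1$ on $t_i$ and on each $t_j'$ with $j\ne i$, and zero elsewhere. Passing through all stages takes $\kappa+4(\kappa-1)\le5\ell$ revisions.

The capacities sum to $m$. So the optimum equals $m$ exactly when every agent can be filled with tasks of reward $1$. At stage $i$, this forces the learner to take all its valued tasks. Then $a_i$ must take some $r$ with $\alpha_{ir}=1$, and $h_r$ must take $t_i'$, so $\beta_{ir}=1$. Conversely, given such an $r$, the other seekers take their $t_j$ and the other holders take their own tasks. Hence the optimum at stage $i$ is $m$ if and only if row $i$ meets.

Separate the seekers from the other agents by a single link. One party simulates the seekers, and a second party simulates the rest. At the end, the first party sends $\kappa$ bits that list the stages at which all seekers had reward $1$. The second party then knows whether some row meets. By Fact~\ref{f:disj}, the link carries $\Omega(\kappa|\R|)-\kappa=\Omega(\ell m)$ bits.
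\end{proof}

\begin{remark}[On warm starts]
In the instance above, a revision of one entry costs $\Omega(m)$ bits on average. By Lemma~\ref{l:cut}, solving from scratch costs $\tO(m)$. So, in the worst case, reusing earlier work saves at most logarithmic factors over the first $O(\ell)$ revisions. Once $\tO(\ell m)$ bits have been spent, all later revisions are free.
\end{remark}

Finally, we return to the information model of~\cite{MKM}, now with capacities and with agents that may lie. The rewards $f_i(q)\in[0,1]$ are real. Agent $i$ sees only estimates $z_i^q(t)\in[0,1]$ that converge to $f_i(q)$. In epoch $\tau=1,2,\dots$, which starts at time $t_\tau$, the agents run the sparse VCG protocol on $\lfloor\tau z_i^q(t_\tau)\rfloor$ with $W=\tau$. They divide the payments by $\tau$.

\begin{corollary}[Converging estimates]
The allocation is optimal for $f$ in all but finitely many epochs. The utility of agent $i$ converges to $J^*(f)-J^*_{-i}(f)$. No unilateral deviation gives $i$ a larger limit superior of utility.
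\end{corollary}
\begin{proof}
Let $f^\tau$ be the inputs of epoch $\tau$ divided by $\tau$, so that $f^\tau\to f$. There are finitely many allocations, and one that is suboptimal for $f$ is suboptimal near $f$. This proves the first claim.

By~\eqref{eq:vcg}, the utility of $i$ is the value of the chosen allocation under $(f_i,f^\tau_{-i})$, minus $J^*_{-i}(f^\tau)$. The second claim follows by continuity. Under a deviation, the proof of Corollary~\ref{c:ne} shows that the utility is either zero or given by the same expression. It is thus at most $J^*(f_i,f^\tau_{-i})-J^*_{-i}(f^\tau)$, which has the same limit.
\end{proof}

\section{Conclusion and Future Work}
Capacities alone, and self-interest alone, leave the communication cost of optimal task allocation nearly linear. Together they raise it to $\tT(m\min\{k,\sqrt m\})$. The sparse set of rewards behind the upper bound also gives the cost $\tT(\ell m)$ of tracking partially unknown rewards.

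Several questions remain. Our hard instances have $\Theta(m)$ agents with two different capacities, so we have not settled the case of few agents or of equal capacities. Our protocols minimize bits rather than rounds or local computation, and they rely on labels and faithful relaying. It would also be useful to know whether the exponent $3/2$ persists under public quotas on classes of tasks.

\end{document}
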